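# THE TURNPIKE TIME FOR DISCRETE TIME ZERO-SUM GAMES WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

Zaslavski proved that a generic convex-concave dynamic zero-sum game has the turnpike property. We show that if concavity is dropped and convexity is kept, the minimax strategies of the minimizing player still have this property generically, and we determine how slow the convergence can become. Suppose that the cost is Lipschitz and strongly convex in the state of the minimizing player, with fixed constants, and that the opponent moves in an $m$-dimensional convex body. Then the worst-case time needed to settle within $\epsilon$ of the turnpike is $\exp(\Theta(\epsilon^{-2m}))$, whereas under concavity it is at most polynomial in $1/\epsilon$. We also give one explicit polynomial cost, quadratic in the state of the minimizing player, for which this time is at least $\exp(c\epsilon^{-1/7})$.

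## 1. Introduction

Turnpike theorems assert that solutions of problems with a long horizon stay near a steady state except close to the two ends. They have been studied extensively in optimal control [5, 13, 14, 15] and in dynamic games [2, 4, 8, 11, 16, 17].

In this paper, we ask how much of the generic turnpike theorem of Zaslavski [16] survives when only one of the two players faces a convex problem, and how long that player may need to reach the turnpike.

Let $X\subset\mathbb R^{m_1}$ be a compact convex set with more than one point, let $\|\cdot\|$ be the Euclidean norm, and let $(Y,d)$ be a nonempty compact metric space. We write $\mathfrak C$ for the space of continuous functions $f:X\times X\times Y\times Y\to\mathbb R$ with the uniform metric $\rho$. Its closed subset $\mathfrak N$ consists of those $f$ which are convex in $(x_1,x_2)$ for each $(y_1,y_2)$. If $Y$ is a convex subset of a Euclidean space, $\mathfrak M$ denotes the set of $f\in\mathfrak N$ which are also concave in $(y_1,y_2)$. This is the space considered in [16].

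The first player chooses $\mathbf x=\{x_i\}_{i=0}^n\subset X$, the second chooses $\mathbf y=\{y_i\}_{i=0}^n\subset Y$, and the first pays the second
$$\Phi(\mathbf x,\mathbf y)=\sum_{i=0}^{n-1}f(x_i,x_{i+1},y_i,y_{i+1}).\tag{1.1}$$
As in [16], a pair $(\mathbf x,\mathbf y)$ is *$(f,\delta)$-good* if neither player can gain more than $\delta$ by changing his own sequence while keeping its endpoints. By [16, Theorem 2.1], a generic $f\in\mathfrak M$ has a stationary pair $(x_f,y_f)$ with the following property. Given $\epsilon>0$, there are $n_0$ and $\delta>0$ such that all $(f,\delta)$-good pairs are $\epsilon$-close to $(x_f,y_f)$ on $[n_0,n-n_0]$.

Without concavity the second player may have to randomize [1], and good pairs need not exist for small $\delta$. The first player still has optimal pure strategies in the following sense.

*Definition 1.1.* Let $f\in\mathfrak C$, $n\ge2$, and $\delta\ge0$. For $\zeta,\zeta'\in Y$ set
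$$J(\mathbf x)=\max\{\Phi(\mathbf x,\mathbf y):y_0=\zeta,\ y_n=\zeta'\}.\tag{1.2}$$
A sequence $\mathbf x$ is *$(f,\delta)$-minimax* if, for some $\zeta,\zeta'$, we have $J(\mathbf x)\le J(\mathbf x')+\delta$ for every $\mathbf x'$ with the same endpoints as $\mathbf x$.

The first component of an $(f,\delta)$-good pair is $(f,2\delta)$-minimax. Conversely, if $f\in\mathfrak M$, the minimax theorem shows that each $(f,0)$-minimax sequence is the first component of an $(f,0)$-good pair.

Our first result, Theorem 2.1, establishes the turnpike property of minimax sequences for a generic $f\in\mathfrak N$. No such statement holds for the second player. If $f=\|x_1\|^2+(y_2-y_1)^2$ and $Y=[0,1]$, he oscillates, and he continues to do so for all nearby costs. Games without convexity and concavity were also treated in [17], but there a stationary pure equilibrium and asymptotic turnpike properties of both players are among the hypotheses.

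Our main concern is the size of $n_0$. Exponential convergence, that is, $n_0=O(\ln(1/\epsilon))$, is known for nondegenerate smooth control problems [13] and for classes of linear-quadratic and monotone games [4, 11]. Polynomial rates occur in problems with monotone coordinates [12] and in infinite-dimensional oscillating systems [18].

We show that against a nonconcave opponent $n_0$ can be exponentially large, even if the cost is Lipschitz and strongly convex for the first player. For connected $Y$, the worst value of $\ln n_0$ is governed, from above and from below, by the packing number of $Y$ at scale $\epsilon^2$ (Theorems 2.2 and 2.3). Smoothness does not restore a polynomial bound (Theorem 2.4). Yet in these games the *number* of times spent $\epsilon$-far from the turnpike is only $O(\epsilon^{-2})$, by Proposition 4.4. Thus the cardinality form of the turnpike property (see [5]) and the form used in [16] are exponentially far apart. We know of no earlier lower bounds of this kind for the turnpike time.

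In our examples the second player secretly starts one of many clocks. The first player profits from leaving the turnpike only when the clocks agree, and this takes exponentially long. The use of cycles of different lengths to create a long period is classical in automata theory (see [3]).

## 2. Main results

For $f\in\mathfrak N$ and $0\le t\le\operatorname{diam}X$, let $\kappa_f(t)$ be the minimum of
$$\tfrac12f(x_1,x_2,y_1,y_2)+\tfrac12f(x_1',x_2',y_1,y_2)-f\Big(\frac{x_1+x_1'}2,\frac{x_2+x_2'}2,y_1,y_2\Big)\tag{2.1}$$
over all arguments with $\|x_1-x_1'\|\ge t$. Let $\mathfrak F$ be the set of $f\in\mathfrak N$ such that $\kappa_f(t)>0$ for all $t>0$. It contains every $f$ which is strictly convex in $(x_1,x_2)$.

**THEOREM 2.1.** *The set $\mathfrak F$ is a dense $G_\delta$ subset of $\mathfrak N$, and each $f\in\mathfrak F$ has the following properties.*

(1) *The function*
$$\lambda_f(x)=\lim_{n\to\infty}\frac1n\max_{\mathbf y}\sum_{i=0}^{n-1}f(x,x,y_i,y_{i+1}),\qquad x\in X,\tag{2.2}$$
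*has a unique minimizer $x_f$.*

(2) *Given $\epsilon>0$, there are $n_0\geq1$, $\delta>0$, and a neighborhood $U$ of $f$ in $\mathfrak C$ such that, whenever $g\in U$ and $n\ge2n_0$, every $(g,\delta)$-minimax sequence $\{x_i\}_{i=0}^n$ satisfies*
$$\|x_i-x_f\|\le\epsilon,\qquad n_0\le i\le n-n_0.\tag{2.3}$$

For $f\in\mathfrak F$ we define the *turnpike time* $\tau_f(\epsilon)$ as the least integer $n_0\ge1$ such that (2.3) holds for all $n\ge2n_0$ and all $(f,0)$-minimax sequences.

Fix $L>\operatorname{diam}X$. Let $\mathfrak L$ be the set of functions $f$ which are $L$-Lipschitz in each of their four arguments and satisfy $f-\frac12\|x_1\|^2\in\mathfrak N$. The coefficient $\frac12$ is only a normalization. For $f\in\mathfrak L$ we have $\kappa_f(t)\ge t^2/8$, so $\mathfrak L\subset\mathfrak F$. Let $\mathcal P(r)$ be the largest number of points of $Y$ whose mutual distances are at least $r$.

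**THEOREM 2.2.** *Let $Y$ be connected and have more than one point. Then for all sufficiently small $\epsilon>0$*
$$\frac19\,\mathcal P\Big(\frac{216\,\epsilon^2}{L}\Big)\le\sup_{f\in\mathfrak L}\ln\tau_f(\epsilon)\le4\,\mathcal P\Big(\frac{\epsilon^2}{1000L}\Big).\tag{2.4}$$

**THEOREM 2.3.** *Let $Y\subset\mathbb R^m$, $m\ge1$, be a compact convex set with nonempty interior. There are constants $c,C>0$, depending only on $X,Y,L$, and a function $f_*\in\mathfrak L$ such that for all sufficiently small $\epsilon>0$:*

(1) $\exp(c\epsilon^{-2m})\le\sup_{f\in\mathfrak L}\tau_f(\epsilon)\le\exp(C\epsilon^{-2m})$;

(2) $\tau_{f_*}(\epsilon)\ge\exp\big(c\epsilon^{-2m}/\ln^2(1/\epsilon)\big)$;

(3) $\tau_f(\epsilon)\le C\epsilon^{-4(m_1+m)-2}$ *for every $f\in\mathfrak L\cap\mathfrak M$.*

For the last result let $X=[-1,1]$ and $Y=[0,1]^5$. We write $y=(w,\phi,\alpha,\beta,\sigma)$, use primes for the coordinates of $y'$, and set
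$$\begin{aligned}\psi(y)&=w^4(\alpha\phi^2-w^3),\\ G(y,y')&=(w'-w-\sigma\beta'+\sigma'\beta)^2+(\phi'-\phi-w')^2\big[(\phi+w-1)^2+\phi'^2\big].\end{aligned}\tag{2.5}$$

**THEOREM 2.4.** *The polynomial*
$$f(x,x',y,y')=\tfrac12x^2+x\psi(y)-\sigma-G(y,y')\tag{2.6}$$
*belongs to $\mathfrak F$ and has $x_f=0$. For all sufficiently small $\epsilon>0$*
$$\tau_f(\epsilon)\ge\exp\big(\epsilon^{-1/7}/200\big).\tag{2.7}$$

We do not claim that the exponents in Theorem 2.3(3) and Theorem 2.4 are optimal, or that the slow behavior is generic.

## 3. Definitions and notations

For a bounded function $u$ put $\operatorname{osc}u=\sup u-\inf u$. For a real number $t$, let $\operatorname{fr}(t)$ be its fractional part and $|t|_{\mathbb T}$ its distance from $\mathbb Z$.

Let $f\in\mathfrak C$ and $D=\operatorname{osc}f$. Denote by $\omega(r)$ the largest change of $f$ caused by moving one of its four arguments a distance at most $r$. By the Arzelà–Ascoli theorem, the set
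$$\mathcal K=\{u\in C(Y):\max u=0,\ |u(y)-u(y')|\le\omega(d(y,y'))\text{ for all }y,y'\}\tag{3.1}$$
is compact.

*Definition 3.1.* *Boundary data* are two functions $u,v:Y\to[-\infty,0]$ with $\sup u=\sup v=0$. Their functional is
$$J^{u,v}(\mathbf x)=\sup_{\mathbf y}\{u(y_0)+\Phi(\mathbf x,\mathbf y)+v(y_n)\}.\tag{3.2}$$
A sequence $\mathbf x$ is *$(f,\delta)$-minimax for $(u,v)$* if $J^{u,v}(\mathbf x)\le J^{u,v}(\mathbf x')+\delta$ for every $\mathbf x'$ with the same endpoints.

Definition 1.1 is the case in which $u$ and $v$ are each finite at a single point. We use the same terms for sequences indexed by any finite interval of integers.

## 4. Preliminary results

Put $H_n(\mathbf x)=\max_{\mathbf y}\Phi(\mathbf x,\mathbf y)$, which is the functional of the data $u=v=0$. For $x\in X$ put $H_n[x]=H_n(x,\dots,x)$.

**PROPOSITION 4.1.** *Let $f\in\mathfrak N$ and $J=J^{u,v}$. For all $\mathbf x,\mathbf x'$*
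$$\sum_{i=0}^{n-1}\kappa_f(\|x_i-x_i'\|)\le\tfrac12J(\mathbf x)+\tfrac12J(\mathbf x')-J\Big(\frac{\mathbf x+\mathbf x'}2\Big).\tag{4.1}$$

*Proof.* Fix $\mathbf y$ and apply the definition of $\kappa_f$ to each term of $\Phi((\mathbf x+\mathbf x')/2,\mathbf y)$. Then add $u(y_0)+v(y_n)$ and take the supremum over $\mathbf y$. □

**PROPOSITION 4.2.** *Let $f\in\mathfrak C$, let $\{x_i\}_{i=0}^n$ be $(f,\delta)$-minimax for $(u,v)$, and let $0\le a<b\le n$. Then $\{x_i\}_{i=a}^b$ is $(f,\delta)$-minimax for some boundary data $(u',v')$. If $a>0$ and $b<n$, we may take $u',v'\in\mathcal K$.*

*Proof.* Set
$$\begin{aligned}u'(y)&=\sup\Big\{u(y_0)+\sum_{i=0}^{a-1}f(x_i,x_{i+1},y_i,y_{i+1}):y_a=y\Big\}-c_1,\\ v'(y)&=\sup\Big\{\sum_{i=b}^{n-1}f(x_i,x_{i+1},y_i,y_{i+1})+v(y_n):y_b=y\Big\}-c_2,\end{aligned}\tag{4.2}$$
where the constants are chosen so that $\sup u'=\sup v'=0$. If $x_i'=x_i$ for $i\le a$ and for $i\ge b$, then
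$$J^{u,v}(\mathbf x')=J^{u',v'}(\{x_i'\}_{i=a}^b)+c_1+c_2.$$
This gives the first assertion. If $a>0$ and $b<n$, then $u'$ and $v'$ are suprema of functions with modulus of continuity $\omega$, so they lie in $\mathcal K$. □

**PROPOSITION 4.3.** *Let $f\in\mathfrak F$. The limit (2.2) exists and has a unique minimizer $x_f$. With $\lambda^*=\lambda_f(x_f)$, we have for all $n\geq2$ and all $\mathbf x$*
$$H_n[x_f]\le n\lambda^*+D,\qquad H_n(\mathbf x)\ge n\lambda^*-2D.\tag{4.3}$$

*Proof.* Two sequences in $Y$ can be joined by altering one term of $\Phi$. Hence
$$H_n[x]+H_k[x]-D\le H_{n+k}[x]\le H_n[x]+H_k[x].$$
By Fekete's subadditive lemma the limit exists, and
$$n\lambda_f(x)\le H_n[x]\le n\lambda_f(x)+D.\tag{4.4}$$
Thus $\lambda_f$ is a uniform limit of continuous functions. By (4.1) it is strictly midpoint convex, so it has a unique minimizer. The first inequality in (4.3) is contained in (4.4).

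Let $W(x_0,\dots,x_{n-1})$ be the maximum of $\Phi((x_0,\dots,x_{n-1},x_0),\mathbf y)$ over all $\mathbf y$ with $y_n=y_0$. The function $W$ is convex and invariant under cyclic permutations. Therefore, if $z$ is the mean of $x_0,\dots,x_{n-1}$,
$$H_n(\mathbf x)+D\ge W(x_0,\dots,x_{n-1})\ge W(z,\dots,z)\ge H_n[z]-D\ge n\lambda^*-D.$$
This is the second inequality. □

**PROPOSITION 4.4.** *Let $f\in\mathfrak F$, $n\geq2$, and let $\{x_i\}_{i=0}^n$ be $(f,\delta)$-minimax for some boundary data. Then*
$$\sum_{i=0}^{n-1}\kappa_f(\|x_i-x_f\|)\le5D+\delta/2.\tag{4.5}$$

*Proof.* The endpoints enter only the first and last terms of $\Phi$, so the functional $J$ of the data satisfies $H_n-2D\le J\le H_n$. Let $\mathbf x'$ have the endpoints of $\mathbf x$ and equal $x_f$ elsewhere. Then
$$H_n(\mathbf x)\le J(\mathbf x')+2D+\delta\le H_n[x_f]+4D+\delta\le n\lambda^*+5D+\delta.$$
Apply (4.1) to the functional $H_n$, the sequence $\mathbf x$, and the constant sequence $x_f$. By (4.3) the right-hand side is at most $\frac12(5D+\delta)+\frac12D+2D$. □

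The next estimate is due to Kolmogorov and Tikhomirov [7]. We include the argument in order to fix the constants.

**PROPOSITION 4.5.** *Let $Y$ be connected and $r>0$. The $L$-Lipschitz functions on $Y$ can be divided into at most $5^{\mathcal P(r)}$ classes so that $\operatorname{osc}(u-u')\le6Lr$ within each class.*

*Proof.* Let $Z$ consist of $\mathcal P(r)$ points with mutual distances at least $r$, and fix $z_0\in Z$. The closed balls of radius $r$ around $Z$ cover $Y$. As $Y$ is connected, so is the graph on $Z$ which joins points at distance at most $2r$.

Classify $u$ by the integers $\lfloor(u(z)-u(z_0))/(Lr)\rfloor$, $z\in Z$. They change by at most $2$ along each edge of a spanning tree, which bounds the number of classes. If $u,u'$ are in one class, then $u-u'$ differs from its value at $z_0$ by at most $Lr$ on $Z$, and by at most $3Lr$ on $Y$. □

## 5. Preliminary lemmas for the upper bounds

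Fix $f\in\mathfrak F$, $\epsilon\in(0,\operatorname{diam}X]$, and a number $\gamma$ such that
$$0<5\gamma\le\kappa_f(\epsilon/2).\tag{5.1}$$
Put $B=\lceil D/\gamma\rceil+1$. Divide $X$ into finitely many cells, say $R$, so that $\omega(\|x-x'\|)\le\gamma$ within each cell.

**LEMMA 5.1.** *Let $\{x_i\}_{i=0}^n$ and $\{x_i'\}_{i=0}^n$ be $(f,\gamma)$-minimax for boundary data whose functionals $J,J'$ satisfy $\operatorname{osc}(J-J')\le2\gamma$. Assume that $x_0,x_0'$ lie in one cell and that $x_n,x_n'$ lie in one cell. Then $\|x_i-x_i'\|<\epsilon/2$ for $0\le i<n$.*

*Proof.* Let $\mathbf z=(\mathbf x+\mathbf x')/2$. Replacing the endpoints of $\mathbf z$ by those of $\mathbf x$ changes $J(\mathbf z)$ by at most $2\gamma$. Hence $J(\mathbf x)\le J(\mathbf z)+3\gamma$. In the same way $J'(\mathbf x')\le J'(\mathbf z)+3\gamma$, and so $J(\mathbf x')\le J(\mathbf z)+5\gamma$. By (4.1) and (5.1),
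$$\kappa_f(\|x_i-x_i'\|)\le4\gamma<\kappa_f(\epsilon/2).$$
Since $\kappa_f$ is nondecreasing, the lemma follows. □

**LEMMA 5.2.** *Let $Q\geq1$ be an integer, $T=BQ^2R^2$, and $\mathbf x=\{x_i\}_{i=-T-1}^{T+1}\subset X$. Assume one of the following:*

(a) *$\mathbf x$ is $(f,\gamma)$-minimax for some boundary data, and $\mathcal K$ is divided into at most $Q$ classes within which $\operatorname{osc}(u-u')\le\gamma$;*

(b) *$\mathbf x$ belongs to an $(f,0)$-good pair $(\mathbf x,\mathbf y)$, and $Y$ is divided into at most $Q$ classes within which $\omega(d(y,y'))\le\gamma/2$.*

*Then $\|x_0-x_f\|<\epsilon$.*

*Proof.* For $k=1,\dots,T$ consider the block $\mathbf x^k=\{x_{i-k}\}_{i=0}^{T+1}$.

In case (a), Proposition 4.2 shows that this block is $(f,\gamma)$-minimax for some $u_k,v_k\in\mathcal K$. We label $k$ by the classes of $u_k$ and $v_k$.

In case (b), every block of $(\mathbf x,\mathbf y)$ is an $(f,0)$-good pair. Thus $\mathbf x^k$ is $(f,0)$-minimax with $\zeta=y_{-k}$ and $\zeta'=y_{T+1-k}$. We label $k$ by the classes of these two points.

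In either case, the functionals $J,J'$ of two blocks with the same label satisfy $\operatorname{osc}(J-J')\le2\gamma$. Add to the label the cells containing the two endpoints of $\mathbf x^k$. There are at most $Q^2R^2$ labels, so some set $I$ of $B$ indices carries a single label.

Fix $k\in I$. By Proposition 4.4 and (5.1), fewer than $B$ indices $i\le T$ satisfy $\|x_i-x_f\|\ge\epsilon/2$. Hence $\|x_{k-l}-x_f\|<\epsilon/2$ for some $l\in I$. The entries of $\mathbf x^k$ and $\mathbf x^l$ with index $k$ are $x_0$ and $x_{k-l}$. By Lemma 5.1 they are less than $\epsilon/2$ apart. □

## 6. Preliminary lemmas for the lower bounds in Theorems 2.2 and 2.3

In this section $Y$ is connected. Fix $\hat x\in X$, a unit vector $\xi$, and $h_0>0$ such that $\hat x+h_0\xi\in X$ and $\operatorname{diam}X+3h_0\le L$. Let $0<h\le h_0$, let $k\ge1$ be an integer, and put
$$r=8h^2/L,\qquad n=\lceil e^{k/8}\rceil.\tag{6.1}$$
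Suppose that $o_0,\dots,o_k\in Y$ have mutual distances at least $3r$.

**LEMMA 6.1.** *There are real numbers $\theta_1,\dots,\theta_k$ such that for all integers $l$ with $0<|l|<n$*
$$S_l:=\frac8k\sum_{s=1}^k|l\theta_s|_{\mathbb T}\ge1.\tag{6.2}$$

*Proof.* Choose the $\theta_s$ independently and uniformly in $[0,1]$. For $l\ne0$, the variables $8|l\theta_s|_{\mathbb T}$ are independent, lie in $[0,4]$, and have mean $2$. Hoeffding's inequality [6] gives $\operatorname{Prob}(S_l\le2-t)\le e^{-2kt^2/16}$ for $t>0$. Take $t=1$. Since $S_{-l}=S_l$ and $(n-1)e^{-k/8}<1$, a suitable choice exists. □

For $s=1,\dots,k$ we define a sequence $\mathbf z^s=\{z_i^s\}_{i=0}^{2n}$ in $Y$, the $s$th clock. Put $z_0^s=z_{2n}^s=o_0$. For $0<i<2n$ choose $z_i^s$ so that
$$d(z_i^s,o_s)=r\operatorname{fr}((i-n)\theta_s).\tag{6.3}$$
This is possible because $Y$ is connected. For $0<i,l<2n$ and $s\ne s'$, the triangle inequality gives
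$$d(z_i^s,z_l^s)\ge r|(i-l)\theta_s|_{\mathbb T},\qquad d(z_i^s,z_l^{s'})\ge r,\qquad d(z_i^s,o_0)\ge r.\tag{6.4}$$

Put $a_0^s=0$ and $a_n^s=-1$. For the remaining $i\in(0,2n)$ put $a_i^s=8|(i-n)\theta_s|_{\mathbb T}/S_{i-n}-1$. By (6.2),
$$\sum_{s=1}^ka_i^s=0\quad(i\ne n),\qquad-1\le a_i^s\le8|(i-n)\theta_s|_{\mathbb T}-1\le3\quad(0<i<2n).\tag{6.5}$$
Let $b_0=4h^2$ and $b_i=0$ for $i>0$. In the manner of McShane's extension formula [9], define
$$\begin{aligned}\ell_i^s(x,y,y')&=ha_i^s\langle\xi,x-\hat x\rangle-b_i-Ld(y,z_i^s)-Ld(y',z_{i+1}^s),\\ f(x,x',y,y')&=\tfrac12\|x-\hat x\|^2+\max\{\ell_i^s(x,y,y'):1\le s\le k,\ 0\le i<2n\}.\end{aligned}\tag{6.6}$$
By the choice of $h_0$ we have $f\in\mathfrak L$.

Let $J$ be the functional (1.2) on $[0,2n]$ with $\zeta=\zeta'=o_0$. Define $\bar{\mathbf x}$ by
$$\bar x_n=\hat x+h\xi,\qquad\bar x_i=\hat x\quad(i\ne n).\tag{6.7}$$

**LEMMA 6.2.** *For every $\mathbf x$ we have $J(\mathbf x)\ge-\frac92h^2\ge J(\bar{\mathbf x})$. In particular, $\bar{\mathbf x}$ is $(f,0)$-minimax.*

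*Proof.* Against $\mathbf z^s$, keep only the term $\ell_i^s$ at step $i$. Averaging over $s$ and using (6.5), we obtain
$$J(\mathbf x)\ge\frac1k\sum_{s=1}^k\Phi(\mathbf x,\mathbf z^s)\ge\tfrac12\|x_n-\hat x\|^2-h\langle\xi,x_n-\hat x\rangle-4h^2\ge-\tfrac92h^2.$$

For the second inequality, take any $\mathbf y$ with $y_0=o_0$, and at each step $t$ choose any term $\ell_{i_t}^{s_t}$. It suffices to show that
$$\Sigma:=\sum_{t=0}^{2n-1}\ell_{i_t}^{s_t}(\bar x_t,y_t,y_{t+1})\le-5h^2.\tag{6.8}$$
Introduce the gaps
$$g_0=d(o_0,z_{i_0}^{s_0}),\qquad g_t=d\big(z_{i_{t-1}+1}^{s_{t-1}},z_{i_t}^{s_t}\big),\quad1\le t\le n.$$
The terms of $\Sigma$ with $t>n$ are nonpositive. By the triangle inequality,
$$\Sigma\le h^2a_{i_n}^{s_n}-\sum_{t=0}^nb_{i_t}-L\sum_{t=0}^ng_t.\tag{6.9}$$

If some gap is at least $r$, then $\Sigma\le3h^2-8h^2$. So assume that all gaps are less than $r$. Then $i_0=0$ by (6.4). If $i_t=0$ for another $t\le n$, then again $\Sigma\le3h^2-8h^2$.

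In the remaining case (6.4) shows that $s_0=\dots=s_n=:s$ and that $i_{t-1}+1<2n$ for $1\le t\le n$. Therefore
$$\sum_{t=1}^ng_t\ge r\sum_{t=1}^n|(i_t-i_{t-1}-1)\theta_s|_{\mathbb T}\ge r|(i_n-n)\theta_s|_{\mathbb T}.$$
Since $Lr=8h^2$, (6.5) and (6.9) give $\Sigma\le-h^2-b_0=-5h^2$. □

Constructions at different scales can be combined.

**LEMMA 6.3.** *Let $\{f_j\}$ be a sequence of functions (6.6) with the same $\hat x,\xi$, with parameters $h_j,r_j,n_j$, and with sequences $\bar{\mathbf x}^j$ given by (6.7). Assume that for $j\ne l$ every point $z_i^s$ of the $j$th construction is at distance at least $r_j+r_l$ from every such point of the $l$th. Then $f_*=\sup_jf_j$ belongs to $\mathfrak L$, and each $\bar{\mathbf x}^j$ is $(f_*,0)$-minimax.*

*Proof.* The functions $f_j\in\mathfrak L$ are uniformly bounded from above, so $f_*\in\mathfrak L$. Fix $j$. The first inequality of Lemma 6.2 persists because $f_*\ge f_j$. It remains to prove (6.8), with $h=h_j$, when terms from all the constructions may be chosen.

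If the steps $0,\dots,n_j$ all use the $j$th construction, the earlier proof applies. Otherwise, let step $n_j$ use the $l$th construction, and define the gaps as before. If $l=j$, some gap is at least $r_j$, and $\Sigma\le3h_j^2-8h_j^2$.

If $l\ne j$, one gap leaves the $j$th construction and one gap, possibly the same, enters the $l$th. The gaps therefore add up to at least $r_j+r_l$, and
$$\Sigma\le3h_jh_l-8h_j^2-8h_l^2\le-5h_j^2.\qquad\square$$

## 7. Preliminary lemmas for Theorem 2.4

Let $f$ be given by (2.6). The coordinate $\phi$ is the hand of a clock and $w$ is its speed. The hand can be reset without cost only when it arrives exactly at $1$, and we shall see that this locks the speed near a value $1/p$. The coordinates $\beta,\sigma$ allow a free choice of $p$ at the first step.

Let $j$ be a large integer. Put
$$k=100j,\quad k'=101j,\quad\Pi=\{k,\dots,k'\},\quad\Lambda=\operatorname{lcm}\Pi,\quad h=\frac1{j+1}\sum_{p\in\Pi}p^{-7}.\tag{7.1}$$
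Each of $1,\dots,j$ divides an element of $\Pi$, and $\operatorname{lcm}(1,\dots,j)\ge2^j$ for $j\ge7$ (see [10]). Thus
$$\Lambda\ge2^j,\qquad k'^{-7}\le h\le k^{-7}.\tag{7.2}$$
Let $n=2\Lambda$, $w_0=1/k'$, and $\sigma_0=1/k-1/k'$. Let $J$ be the functional (1.2) with $\zeta=\zeta'=(w_0,0,0,0,\sigma_0)$.

**LEMMA 7.1.** *If $x_0=0$, then $J(\mathbf x)+\sigma_0\ge\frac12(x_\Lambda-h)^2-\frac12h^2$.*

*Proof.* If $0<i<n$ and $i\ne\Lambda$, some $p\in\Pi$ does not divide $i$. Hence
$$\sum_{p\in\Pi}p^{-4}\operatorname{fr}(i/p)^2\ge k'^{-6}\ge(j+1)k^{-7}\ge\sum_{p\in\Pi}p^{-7}.\tag{7.3}$$
Let $\alpha_i\in[0,1]$ be the ratio of the last sum to the first, and put $\alpha_\Lambda=0$. For $p\in\Pi$ define $\mathbf y^p$ by $y_0^p=y_n^p=\zeta$ and
$$y_i^p=\Big(\frac1p,\ \operatorname{fr}(i/p),\ \alpha_i,\ \frac{1/p-w_0}{\sigma_0},\ 0\Big),\qquad0<i<n.\tag{7.4}$$

We have $G(y_i^p,y_{i+1}^p)=0$ for all $i$. Indeed, the first square in (2.5) vanishes at every step, including the first and the last. The factor $\phi'-\phi-w'$ vanishes if $p\nmid i+1$, and the square bracket vanishes if $p\mid i+1$.

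The mean of $\psi(y_i^p)$ over $p\in\Pi$ is $-h$ for $i=\Lambda$, and is $0$ for the other $i\in(0,n)$. Averaging $\Phi(\mathbf x,\mathbf y^p)$ over $p$ gives $J(\mathbf x)\ge-\sigma_0+\frac12x_\Lambda^2-hx_\Lambda$. □

For a sequence $y_i=(w_i,\phi_i,\alpha_i,\beta_i,\sigma_i)$ with $y_0=y_n=\zeta$, put
$$E(\mathbf y)=\sum_{i=1}^{n-1}\sigma_i+\sum_{i=0}^{n-1}G(y_i,y_{i+1}).\tag{7.5}$$

**LEMMA 7.2.** *If $j$ is sufficiently large and $E(\mathbf y)\le2h$, then $\psi(y_\Lambda)\le-0.9h$.*

*Proof.* Put $\eta=9\sqrt h\le9k^{-7/2}$. All constants implied by $O(\cdot)$ below are absolute. Every term of (7.5) is at most $2h$, so the first square in (2.5) gives
$$\frac1{k'}-\eta\le w_1\le\frac1k+\eta,\qquad|w_{i+1}-w_i|\le\eta\quad(1\le i\le n-2).\tag{7.6}$$

For $0\le i\le n-2$ let $A_1=\phi_{i+1}-\phi_i-w_{i+1}$, $A_2=\phi_i+w_i-1$, and $A_3=\phi_{i+1}$. Then
$$A_1^2(A_2^2+A_3^2)\le2h,\qquad A_3-A_1-A_2=1+w_{i+1}-w_i\ge\tfrac12.$$
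One of the two factors on the left is therefore at least $1/36$, and the other is at most $72h\le\eta^2$. Thus step $i$ is of one of two kinds:

- an *advance*, for which $|\phi_{i+1}-\phi_i-w_{i+1}|\le\eta$;
- a *reset*, for which $|\phi_i+w_i-1|\le\eta$ and $\phi_{i+1}\le\eta$.

Suppose that $0\le t<\Lambda$ and
$$\phi_t\le\eta,\qquad w_t,w_{t+1}\in[1/(2k),2/k].\tag{7.7}$$
By (7.2) we have $t+3k+1<n$, so (7.6) gives $w_i=w_{t+1}+O(k\eta)$ for $t<i\le t+3k+1$. After $l\le3k$ consecutive advances from time $t$,
$$\phi_{t+l}=lw_{t+1}+O(k^2\eta).$$
Since $\phi\le1$ and $k^2\eta\to0$, there cannot be $3k$ such advances.

Let the first reset be step $t+p-1$. Then $p\le3k$, and $p\ge2$ by (7.7). The reset condition gives $pw_{t+1}=1+O(k^2\eta)$. It follows that $p\ge k/3$ and
$$\phi_{t+p}\le\eta,\qquad w_i=\frac1p+O(k\eta)\quad(t<i\le t+p+1).\tag{7.8}$$

The numbers $1/p$ with $p\le3k$ are at least $1/(9k^2)$ apart, while $k\eta=O(k^{-5/2})$. Condition (7.7) holds for $t=0$, and comparison of (7.6) with (7.8) shows that the corresponding $p$ lies in $\Pi$.

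By (7.8), condition (7.7) then holds at time $t+p$. If $t+p<\Lambda$, the same argument gives an integer $p'\le3k$ with $w_{t+p+1}=1/p'+O(k\eta)$. Comparison with (7.8) forces $p'=p$. Estimate (7.8) is derived anew from (7.7) each time, so the errors do not accumulate. By induction, (7.8) holds with the same $p$ for $t=0,p,\dots,\Lambda-p$.

Thus $\phi_\Lambda\le\eta$ and $w_\Lambda=(1+o(1))/p$. Consequently
$$\psi(y_\Lambda)\le w_\Lambda^4\eta^2-w_\Lambda^7\le-(1-o(1))\,1.01^{-7}k^{-7}\le-0.9h.\qquad\square$$

## 8. Proofs of Theorems 2.1–2.4

*Proof of Theorem 2.1.* We have $|\kappa_f(t)-\kappa_g(t)|\le2\rho(f,g)$, and adding $r\|x_1\|^2$ to $f$ increases $\kappa_f(t)$ by at least $rt^2/4$. Hence $\{f:\kappa_f(t)>0\}$ is open and dense in $\mathfrak N$ for each $t>0$. The set $\mathfrak F$ is the intersection of countably many such sets. Assertion (1) is part of Proposition 4.3.

To prove (2), we may assume that $\epsilon\le\operatorname{diam}X$. Choose $\gamma$ as in (5.1). Since $\mathcal K$ is compact, there is a number $Q$ as in Lemma 5.2(a). With $T$ as in that lemma, put
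$$n_0=T+1,\qquad\delta=\gamma/2,\qquad U=\{g\in\mathfrak C:\rho(f,g)<\gamma/(8n_0)\}.\tag{8.1}$$
Let $g\in U$, let $\mathbf x$ be $(g,\delta)$-minimax, and let $n_0\le i\le n-n_0$. By Proposition 4.2, the restriction of $\mathbf x$ to $[i-n_0,i+n_0]$ is $(g,\delta)$-minimax for some boundary data. Replacing $g$ by $f$ changes the functional of these data by at most $\gamma/4$. The restriction is therefore $(f,\gamma)$-minimax for the same data, and Lemma 5.2 gives (2.3). □

*Proof of Theorem 2.2.* For $f\in\mathfrak L$ we may take $\gamma=\epsilon^2/160$ in (5.1). We also have $\omega(r)\le Lr$ and $D\le2L(\operatorname{diam}X+\operatorname{diam}Y)$. Hence, uniformly in $f$, we may take
$$B=O(\epsilon^{-2}),\qquad R=O(\epsilon^{-2m_1}).\tag{8.2}$$
By Proposition 4.5 with $r=\epsilon^2/(1000L)$, we may take $Q=5^{\mathcal P(r)}$. Then (8.1) yields
$$\ln\tau_f(\epsilon)\le(2\ln5)\,\mathcal P(r)+O(\ln(1/\epsilon)).$$
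Since $Y$ is connected, $\mathcal P(r)\ge\operatorname{diam}Y/r$. As $2\ln5<4$, the upper bound in (2.4) follows.

For the lower bound apply Section 6 with $h=3\epsilon$ and $k=\mathcal P(216\epsilon^2/L)-1$. By Lemma 6.2 the sequence (6.7) is $(f,0)$-minimax on $[0,2n]$. Its entries with indices $n$ and $n+1$ are $3\epsilon$ apart, so they cannot both be within $\epsilon$ of $x_f$. Therefore
$$\tau_f(\epsilon)\ge n\ge e^{k/8}.\tag{8.3}$$
Finally, $k/8\ge(k+1)/9$ when $\epsilon$ is small. □

*Proof of Theorem 2.3.* For small $r$, the number $\mathcal P(r)$ lies between two positive multiples of $r^{-m}$. Thus (1) follows from Theorem 2.2.

For (2), let $h_j=2^{-j}$ and $r_j=8h_j^2/L$ for all large $j$. For a suitable $c_1>0$, the set $Y$ contains pairwise disjoint open boxes, the $j$th of which has one side of length $c_1j^{-2}$ and all other sides of length $c_1$. In the $j$th box choose $k_j+1$ points which are at least $3r_j$ from each other and at least $2r_j$ from the complement of the box. This can be done with $k_j\ge c_2j^{-2}r_j^{-m}$, where $c_2>0$ does not depend on $j$.

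By (6.3), the resulting constructions satisfy the hypothesis of Lemma 6.3. Let $f_*$ be the function given by that lemma. For small $\epsilon$, choose $j$ with $3\epsilon\le h_j<6\epsilon$. As in (8.3) we obtain $\tau_{f_*}(\epsilon)\ge e^{k_j/8}$, which proves (2).

For (3), let $f\in\mathfrak L\cap\mathfrak M$. Each $(f,0)$-minimax sequence belongs to an $(f,0)$-good pair, and so do its restrictions to subintervals. Lemma 5.2(b) applies with $\gamma=\epsilon^2/160$ and $Q=O(\epsilon^{-2m})$. By (8.2),
$$\tau_f(\epsilon)\le BQ^2R^2+1=O(\epsilon^{-4(m_1+m)-2}).\qquad\square$$

*Proof of Theorem 2.4.* The function $f-\frac12x^2$ is affine in $x$, so $f\in\mathfrak F$. The sequence $y_i\equiv0$ shows that $\lambda_f(x)\ge x^2/2$, and clearly $\lambda_f(0)\le0$. Hence $x_f=0$.

We use the notation of Section 7. Let $\bar x_\Lambda=h$ and $\bar x_i=0$ for $i\ne\Lambda$. For every $\mathbf y$ with $y_0=y_n=\zeta$,
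$$\Phi(\bar{\mathbf x},\mathbf y)+\sigma_0=\tfrac12h^2+h\psi(y_\Lambda)-E(\mathbf y)\le-0.4h^2.\tag{8.4}$$
This follows from Lemma 7.2 if $E(\mathbf y)\le2h$, and from $\psi\le1$ and $h\le1$ otherwise.

Let $\mathbf x$ minimize $J$ subject to $x_0=x_n=0$. By Lemma 7.1 and (8.4), $(x_\Lambda-h)^2\le0.2h^2$. Thus
$$x_\Lambda>h/2\ge\tfrac12(101j)^{-7}.$$
Since $n=2\Lambda$, we conclude that $\tau_f(\epsilon)>\Lambda\ge2^j$ whenever $j$ is large and $\epsilon\le\frac12(101j)^{-7}$. The choice $j=\lfloor(2\epsilon)^{-1/7}/101\rfloor$ gives (2.7). □
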